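# Connected Team Grouping with Few Tasks: Tight Approximation Exponents on Square Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the TeamGrouping problem of Tang et al. (2016) when every team must be connected in the social network. With $m$ individuals, their algorithm loses a factor of about $\sqrt m$, while their lower bound is logarithmic. We prove that the problem is NP-hard to approximate within $m^{1/4-\epsilon}$, even if there is a single task and the network is a square grid. More generally, with at most $m^\kappa$ tasks, for fixed $0\le\kappa\le1/2$, it is NP-hard to approximate within $m^{1/4+\kappa/2-\epsilon}$ on square grids. These exponents are tight on square grids: for $k$ tasks and $n$ skills, we give a randomized algorithm with ratio $O(\min\{\sqrt m,\sqrt k\,m^{1/4}\log(mn)\})$. Finally, on planar networks, one task and $O(\log m)$ skills rule out ratio $2^{O(\log^{1-\epsilon}m)}$, unless NP has randomized quasi-polynomial-time algorithms.

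## 1. Introduction

In this paper, we ask how much the guarantees for profit-driven team grouping can be improved. In the model of Tang et al. (2016), $m$ individuals form a social network, and each holds some of $n$ skills. Each of $k$ tasks requires a set of skills and pays a profit to every team that performs it. The goal is to form disjoint, socially compatible teams of maximum total profit. We use their main notion of compatibility, under which a team must induce a connected subgraph.

Tang et al. obtain ratio $2\sqrt m/\mu$, where $1/\mu$ is the ratio available for finding one cheapest team. Their lower bound is of order $\ln m$. It uses one task and no social constraint, and they point out that it is tight in that case. This leaves open the cost of connectivity itself. With one task all teams are interchangeable, so the usual set packing reduction, which uses a separate task for each set, does not apply. We show that the cost is nevertheless polynomial.

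A small example shows how connected teams obstruct each other. Take an $L\times L$ grid and one task with four skills, each held by the individuals on one side of the grid. Every team joins left to right and top to bottom, so no two teams are disjoint. Yet the $L$ teams "row $i$ together with column $i$" use each individual at most twice. The linear program (LP) of Tang et al. therefore has value at least $L/2$, while the optimum is $1$. This variant of the grid example of Garg et al. (1997) only limits the LP. The true threshold for one task on a grid turns out to be the square root of this gap.

**Contributions:** All ratios are written as numbers at least one, and $\epsilon>0$ is any constant.

- For fixed $\kappa\in[0,1/2]$, the problem is NP-hard to approximate within $m^{1/4+\kappa/2-\epsilon}$ on square grids with at most $m^\kappa$ tasks of unit profit (Theorem 1). At $\kappa=0$ this is, to our knowledge, the first polynomial hardness for a single task in any class of undirected networks. At $\kappa=1/2$ it shows that the exponent of Tang et al. cannot be improved even on grids.
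- On square grids with arbitrary profits, a randomized polynomial-time algorithm has ratio $O(\min\{\sqrt m,\sqrt k\,m^{1/4}\log(mn)\})$ (Theorem 2). Thus, on square grids with polynomially many skills, the best exponent is exactly $1/4+\kappa/2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- On planar networks with one task and $n=O(\log m)$ skills, ratio $2^{O(\log^{1-\epsilon}m)}$ is impossible unless NP has randomized quasi-polynomial-time algorithms (Theorem 3). Without the social constraint, the analysis of Tang et al. gives ratio $O(n\log n)$.

Section 2 reviews earlier work, and Section 3 gives definitions and a planarity lemma. Section 4 proves the lower bound, and Section 5 presents the algorithm. Section 6 treats few skills, and Section 7 concludes.

## 2. Related Work

Without a network, the single-task problem is the disjoint set cover problem, whose approximability is logarithmic (Feige et al. 2002, Bagaria et al. 2013). Finding one cheapest connected team is the node-weighted group Steiner tree problem. Its hardness is polylogarithmic on trees (Halperin and Krauthgamer 2003) and $2^{\log^{1-\epsilon}m}$ in general under the Satisfiability Hypothesis (Belgi and Nutov 2026). Such bounds pass to fractional packing by the method of Jain et al. (2003). That route cannot give a polynomial factor, because a cheapest team can be approximated within $O(n^\epsilon)$ (Charikar et al. 1999). On grids it can be approximated within $O(\log^2 n)$ (Belgi and Nutov 2026), so the guarantee of Tang et al. there is $O(\sqrt m\log^2n)$.

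With about $\sqrt m$ tasks and a complete network, set packing gives hardness $m^{1/2-\epsilon}$ (Halldórsson et al. 2000, Zuckerman 2007). On grids, the strongest bound we know of comes from node-disjoint paths, which is the case of many two-skill tasks. It is almost polynomial and needs an assumption stronger than $\mathrm P\ne\mathrm{NP}$ (Chuzhoy et al. 2018).

Another related line is Steiner tree packing. Cheriyan and Salavatipour (2006) prove polynomial hardness when edges have directions or priorities are imposed. In undirected planar graphs, packing element-disjoint Steiner trees has a constant-factor approximation (Aazami et al. 2012).

We borrow several ideas. Lemma 1 adapts the bound of Fox and Pach for touching curves (see Cames van Batenburg et al. 2016), which is proved by sampling in the style of Clarkson and Shor (1989). Chekuri et al. (2026) use that bound to round uncrossed multiflows and to transfer the hardness of disjoint paths to them. Section 6 follows the same pattern. Chuzhoy and Kim (2015) obtain ratio $\tilde O(m^{1/4})$ for disjoint paths in grids by treating the boundary with dynamic programming and the interior separately, as we do. Lemma 6 is a discrete form of the projection argument of Kaufman (1968).

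## 3. Problem Formulation

**Individuals, skills and tasks.** The network $G$ is an undirected graph on $m$ individuals. Each individual holds a subset of the $n$ skills. Each of the $k$ tasks $t$ is a set of skills and has a profit $\lambda_t\ge0$.

**Teams.** A *team for $t$* is a nonempty connected vertex set whose members together hold every skill of $t$. A *grouping* is a family of disjoint teams, each assigned to one task. A task may be used any number of times. We write $OPT$ for the largest total profit of a grouping. This is problem **P.1** of Tang et al. with connectivity as compatibility. Their restriction to minimal teams does not change $OPT$.

**Planarity.** We use the following standard fact.

**(P)** If four distinct vertices $v_1,v_2,v_3,v_4$ occur in this order on the outer cycle of a grid, then every connected set containing $v_1,v_3$ meets every connected set containing $v_2,v_4$.

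The next lemma limits how disjoint teams can share small connected regions.

**Lemma 1.** *Let $\mathcal F$ be a family of disjoint connected sets in a planar graph. Let $\mathcal M$ be another such family, whose members we call markers. Suppose that each marker meets at most $\omega$ members of $\mathcal F$, where $\omega\ge2$. Then one can find in polynomial time at least $|\mathcal F|/(19\omega)$ members of $\mathcal F$, no two of which meet a common marker.*

*Proof:* Join two members of $\mathcal F$ by an edge if they meet a common marker, and fix one such marker for each edge. Let $E$ be the set of edges. Sample each member independently with probability $1/\omega$. Keep an edge if its two ends are sampled and no other sampled member meets its marker. This has probability at least $\omega^{-2}(1-1/\omega)^{\omega-2}\ge1/(3\omega^2)$.

Distinct kept edges have distinct markers. Inside the marker of a kept edge, take a shortest path between its two ends. These paths are disjoint, and their interiors avoid all sampled members. Hence the sampled members and kept edges form a minor of a planar graph, with at most three times as many edges as vertices.

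Taking expectations gives $|E|/(3\omega^2)\le3|\mathcal F|/\omega$. The graph $(\mathcal F,E)$ thus has average degree at most $18\omega$. The minimum-degree greedy algorithm finds an independent set of size at least $|\mathcal F|/(18\omega+1)$. $\Box$

## 4. Hardness of Approximation

We reduce from independent set. Zuckerman (2007) proved that, for every $\delta>0$, it is NP-hard to approximate the independence number $\alpha(H)$ of an $h$-vertex graph $H$ within $h^{1-\delta}$. By adding a universal vertex, we may assume that $H$ has no isolated vertex.

The idea is to make one task imitate many. Each team enters the grid through a *port*, which supplies all skills except a set specific to that port. The team must collect the missing skills inside the grid. Touching two ports would avoid this work, but planarity allows few teams to do so. We make these teams negligible by giving each intended team many parallel copies. Lemma 1 then shows that the extra room does not let conflicting teams coexist in large numbers.

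### 4.1 Construction

Fix integers $a,b\ge0$ with $c=a+b\ge1$, and put $k=h^a$ and $q=h^b$.

**Labels.** A *label* is a tuple $x\in X=V(H)^c$. Its first $a$ coordinates form its task index $t(x)$, and its last $b$ coordinates form its port index $i(x)$. Two labels *conflict* if they are adjacent in $H$ in some coordinate. A set of labels is conflict-free exactly when each coordinate projection is independent. So the largest conflict-free set has size $\alpha(H)^c$.

There are $r=c|E(H)|$ *stages*, one for each choice of a coordinate and an edge of $H$. For stage $j$, let $A_j$ be the labels having one end of the edge in that coordinate, and $B_j$ those having the other end. Two labels conflict exactly when, for some $j$, one is in $A_j$ and the other is in $B_j$.

**Network.** Let $K=q|X|$. The network is the square grid on
$$\{0,\dots,(2r+1)K\}\times\{-K,\dots,2rK\}.$$
Partition $\{0,\dots,K-1\}$ into intervals $J_x$ of $q$ integers, one for each label. Order them so that labels with equal port index are consecutive. *Port $i$* consists of the vertices $(0,-p)$ with $p\in J_x$ and $i(x)=i$. The $q$ ports are consecutive intervals of the left column.

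For $j=1,\dots,r$, let $z_j=((2j-1)K,(2j-1)K)$. For $x\in A_j$ and $y\in B_j$, consider the $q\times q$ block
$$\{z_j+(u,-v):u\in J_y,\ v\in J_x\}.$$
The *marker* $M_{jxy}$ is the union of the top row and the left column of this block. Markers are connected, pairwise disjoint, and have $2q-1$ vertices each.

**Skills and tasks.** All port vertices hold a skill *in*, and all vertices of the right column hold a skill *out*. For each marker $M_{jxy}$ we create two more skills, one *owned* by $x$ and one owned by $y$. Every vertex of the marker holds both. In addition, every vertex of port $i$ holds all skills owned by labels $x$ with $i(x)\ne i$.

Task $t$ has profit $1$. It requires *in*, *out*, and all skills owned by labels $x$ with $t(x)=t$. There are $k$ tasks and at most $2m+2$ skills.

### 4.2 Analysis

**Lemma 2.** $OPT\ge q\,\alpha(H)^c$.

*Proof:* Let $Y$ be a conflict-free set of $\alpha(H)^c$ labels. We build a lattice path $P$ that moves only right and up. It arrives horizontally from the far left at $(0,0)$. In stage $j$ it goes from $z_j-(K,K)$ to $z_j+(K,K)$, as follows.

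- If $Y\cap B_j=\emptyset$, it moves up $K$, right $2K$, and up $K$.
- Otherwise $Y\cap A_j=\emptyset$, and it moves right $K$, up $2K$, and right $K$.

After stage $r$ it continues to the right forever.

For $0\le p<K$, let $P_p$ be the part of $P+(p,-p)$ inside the grid. This is a path from $(0,-p)$ to the right column. These paths are disjoint, since $P$ has exactly one vertex on each antidiagonal.

In a stage of the first kind, $P_p$ contains $z_j+(u,-p)$ for all $0\le u<K$. In a stage of the second kind, it contains $z_j+(p,-v)$ for all $0\le v<K$. A marker meets every row and every column of its block. Therefore, if $x\in Y$ and $p\in J_x$, then $P_p$ collects every skill owned by $x$.

Every other label with task index $t(x)$ has a port index different from $i(x)$. The skills it owns are supplied by port $i(x)$. So $P_p$ is a team for $t(x)$, and we obtain $q|Y|$ teams. $\Box$

**Lemma 3.** $OPT\le39\,q\,\alpha(H)^c$.

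*Proof:* Fix a grouping. Each team meets a port and the right column. Define its *span* as the smallest interval of the left column containing all its vertices in that column. By (P), no team has a vertex in the left column between two vertices of another team. Hence the spans are disjoint. If a team meets two ports, its span contains one of the $q-1$ edges between consecutive ports. So there are at most $q-1$ such teams.

Let $\mathcal F$ be the remaining teams. Each has a task $t$ and a unique port $i$, and these determine a label $x$. The team needs every skill owned by $x$. Such a skill is held only by its marker and by ports other than $i$. So the team meets every marker that carries a skill owned by $x$.

It follows that teams with conflicting labels meet a common marker. So do teams with equal labels, because $H$ has no isolated vertex and thus every label owns a skill. Lemma 1 with $\omega=2q$ now gives at least $|\mathcal F|/(38q)$ distinct labels without conflicts. Hence $|\mathcal F|\le38q\,\alpha(H)^c$. $\Box$

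**Putting It All Together.** It remains to choose $a$ and $b$.

**Theorem 1.** *Fix $\kappa\in[0,1/2]$ and $0<\epsilon<1/4$. Connected TeamGrouping is NP-hard to approximate within $m^{1/4+\kappa/2-\epsilon}$, even on square grids with at most $m^\kappa$ tasks, unit profits and $O(m)$ skills. In particular, with a single task it is NP-hard to approximate within $m^{1/4-\epsilon}$.*

*Proof:* For a large constant integer $D$, let $a=\lfloor2\kappa D\rfloor$ and $b=\lceil(D-a)/2\rceil$. Then $K=h^{a+2b}$ lies between $h^D$ and $h^{D+1}$. For large $h$, the side of the grid lies between $K$ and $h^3K$. Thus
$$h^{2D}\le m\le h^{2D+8}\qquad\text{and}\qquad k=h^a\le m^\kappa .$$
The construction takes polynomial time.

Let $\zeta=1/4+\kappa/2-\epsilon$. By Lemmas 2 and 3, an $m^\zeta$-approximation determines $\alpha(H)$ within a factor
$$(39m^\zeta)^{1/c}\le39\,h^{\zeta(2D+8)/c}.$$
As $D$ grows, $c/(2D+8)$ tends to $1/4+\kappa/2>\zeta$. For a suitable $D$, the exponent of $h$ is therefore a constant below $1$, and Zuckerman's theorem applies. $\Box$

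## 5. A Matching Approximation Algorithm on Square Grids

The main step is to find about $\sqrt K$ teams for a task whenever $K$ long teams exist. All our teams follow one ribbon that sweeps the interior of the grid. After a random distortion, every strand of the ribbon collects the skills that are plentiful in the interior. Each team gets its other skills from at most two pieces of the boundary, which we choose by dynamic programming. We make no attempt to optimize constants.

### 5.1 Setting

Fix an $\ell\times\ell$ subgrid, called the *window*, a task, and a target number $T\ge1$ of teams. A team in the window is *long* if it meets at least $\ell/4$ rows or at least $\ell/4$ columns. A long team has at least $\ell/4$ vertices, so at most $4\ell$ long teams are disjoint. Put
$$\eta=\frac1{4T},\qquad \gamma=2^{200},\qquad g=\Big\lfloor\frac{\ell}{32\gamma T}\Big\rfloor,\qquad w=\frac{\ell}{g}.$$
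We assume $g\ge100$; otherwise the procedure returns nothing. Then $8\gamma\le\eta w\le16\gamma$.

Divide $\Omega=[0,g]^2$ into $\ell^2$ closed square *tiles* of side $1/w$. Identify each vertex of the window with the center of its tile. All distances use the maximum norm. For vertices $v,v'$, let $\rho(v,v')=w\|v-v'\|$, which is an integer.

The unit squares of $\Omega$ with integer corners are *cells*. Each vertex is assigned to the cell containing it, using half-open cells to break ties. A cell is a *border cell* if it touches the boundary of $\Omega$, and an *inner cell* otherwise.

In the analysis, $\mathcal F$ denotes a family of disjoint long teams. For every vertex $v$ and every $R\in[1,2w]$,
$$\text{at most }8R\text{ teams of }\mathcal F\text{ contain a vertex }v'\text{ with }\rho(v,v')\le R.\tag{1}$$
Indeed, such a team must leave this ball, since $\ell/4\ge25w$. It therefore contains one of the at most $8R$ vertices $v'$ with $\rho(v,v')=\lfloor R\rfloor$. In particular, at most $8w$ teams of $\mathcal F$ meet any one cell.

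### 5.2 Drawing the Teams

A *dock* is a border cell at distance at least $5$ from every corner of $\Omega$. A *segment* is the union of a nonempty run of consecutive docks. A *claim* consists of zero, one or two segments. A *plan* is a list of claims in which all segments are pairwise disjoint as closed sets, and no two claims interleave around the boundary.

We first draw $2T$ *strands* that do not depend on the plan. Take the horizontal lines
$$[3,g-3]\times\{3+z\eta\},\qquad z=0,1,\dots,(g-6)/\eta-1.$$
Group them from the bottom into $2(g-6)$ *bands* of $2T$ consecutive lines. A *left bracket* joins two lines at heights $y<y'$: extend both to the left by $y'-y$ and connect the new ends vertically. Right brackets are symmetric. Brackets on the same side are disjoint when their pairs of lines are strictly nested or separated.

For all $j$ and $p$, join the $p$th highest line of band $j$ to the $p$th lowest line of band $j+1$. Use a right bracket for odd $j$ and a left bracket for even $j$. Each bracket extends by less than $1$. We obtain $2T$ disjoint strands, each containing one line of every band. Strand $p$ starts at $(3,3+(p-1)\eta)$. The strands finish, in reverse order, at the left end of the last band.

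**Lemma 4.** *Given a plan with $T$ claims, one can construct in polynomial time connected sets $\Gamma_1,\dots,\Gamma_T\subseteq\Omega$ at pairwise distance at least $\eta$, such that $\Gamma_i$ contains a whole strand and the segments of claim $i$.*

*Proof:* Number the segments clockwise, starting at the bottom left corner and going up the left side. Let *ring $p$* be the points of $\Omega$ at distance $1+p\eta\le3/2$ from its boundary.

Connect segment $p$ to strand $p$ by a wire with three parts. The first goes perpendicularly from the midpoint of the inner side of one dock of the segment to ring $p$. The second follows ring $p$ counterclockwise to $(1+p\eta,\,3+(p-1)\eta)$. The third runs right to the start of strand $p$.

Let $p<p'$. Wire $p'$ meets ring $p$ only in its first part, at a point that wire $p$ does not use. Wire $p$ meets ring $p'$ only in its third part, below the point where wire $p'$ leaves that ring. First parts stay away from the corners and third parts have distinct heights in $[3,3.5)$, so the wires are disjoint. They also avoid the brackets, which lie at distance more than $2$ from the boundary and, on the left, at height at least $3.5$.

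For each claim with two segments, join its two strands by a left bracket in the last band. These brackets are disjoint because claims do not interleave. Give each empty claim an unused strand. Let $\Gamma_i$ be the union of the segments, wires, strands and final bracket of claim $i$. These sets are connected and disjoint. They are unions of closed edges and squares of the lattice $\eta\mathbb Z^2$, so they are at distance at least $\eta$. $\Box$

### 5.3 A Random Distortion

**One cell.** Let $B$ be an inner cell. Let $B'=B+\tau$ be a nearest cell contained in $[5,g-5]^2$, so that $\|\tau\|\le4$. Let $(x_0,y_0)$ be the lower left corner of $B'$. Draw $\theta\in[0,1]$ and $\sigma\in[-3,1]$ independently and uniformly, and round both down to multiples of $\eta/16$.

Let $R_B$ be the set of points of $[1,g-1]^2$ within distance $7$ of $B$. Put $\psi(z)=\max\{0,1-\operatorname{dist}(z,R_B)\}$. Define $\Phi_B$ by applying the first map below $100$ times and then the second map $100$ times:
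$$z\mapsto z+\frac{\psi(z)\,\tau}{100},\qquad (x,y)\mapsto\Big(x,\ y+\frac{\psi(x,y)\,(\theta(x-x_0)+\sigma)}{100}\Big).$$

On the support of $\psi$ we have $|\theta(x-x_0)+\sigma|\le16$. So each map is the identity plus a $\frac12$-Lipschitz map, and is a $2$-Lipschitz homeomorphism of the plane. It fixes all points outside the interior of $\Omega$ and all points at distance at least $8$ from $B$. Hence $\Phi_B$ is a $\gamma$-Lipschitz homeomorphism of $\Omega$.

A point that starts in $B$ stays in $R_B$, where $\psi=1$. On $B$, the map $\Phi_B$ is therefore the translation onto $B'$ followed by the shear $(x,y)\mapsto(x,\,y+\theta(x-x_0)+\sigma)$.

**All cells.** Call two cells *near* if their indices differ by at most $20$ in each coordinate. Mark each inner cell independently with probability $1/2$. A marked cell is *active* if no other marked cell is near it. Let $\Phi$ be the composition of the maps $\Phi_B$ over active cells, with independent parameters.

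These maps act on regions at positive distance from each other, and $\Omega$ is convex. So $\Phi$ is also a $\gamma$-Lipschitz homeomorphism of $\Omega$. It can be evaluated exactly at each vertex in polynomial time.

**Lemma 5.** *Let $\Gamma_1,\dots,\Gamma_T$ be as in Lemma 4. Let $D_i$ be the set of vertices $v$ with $\operatorname{dist}(\Phi(v),\Gamma_i)<\eta/2$. The sets $D_i$ are disjoint, and one connected component of $D_i$ contains every vertex $v$ with $\operatorname{dist}(\Phi(v),\Gamma_i)\le\eta/4$.*

*Proof:* Disjointness follows from the separation of the sets $\Gamma_i$. The points of $\Omega$ within $\eta/4$ of $\Gamma_i$ form a connected set, so its preimage under $\Phi$ is connected. The vertices whose tiles meet this preimage are connected in the grid. Here we use that, if the preimage contains a tile corner, then it meets all tiles at that corner. The image of a tile has diameter at most $\gamma/w\le\eta/8$, so all these vertices lie in $D_i$. $\Box$

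**Lemma 6.** *Let $S$ be a set of vertices of an inner cell $B$ that belong to distinct teams of $\mathcal F$. Fix a strand. With probability at least $c_0|S|/(w\ln w)$, the map $\Phi_B$ sends some vertex of $S$ to within $\eta/4$ of the strand. Here $c_0>0$ is an absolute constant.*

*Proof:* The strand contains a line at some height $y^*\in[y_0,y_0+1/2)$. Let $\phi(v)$ be the height of the image of $v$ when $\theta$ and $\sigma$ are not rounded. Rounding changes this height by at most $\eta/8$. Let $Y$ count the vertices $v\in S$ with $|\phi(v)-y^*|\le\eta/8$. It suffices to bound $\Pr[Y>0]$.

For each $v$ and $\theta$, the suitable values of $\sigma$ form an interval of length $\eta/4$ inside $[-3,1]$. So $v$ is counted with probability $\eta/16$ given $\theta$, and $\mathbf E[Y]=\eta|S|/16$.

Take distinct $v,v'\in S$. Write $v-v'=(\delta_1,\delta_2)$ and $\rho=\rho(v,v')$. Both are counted only if $|\delta_2+\theta\delta_1|\le\eta/4$. This event has probability at most $\eta w/\rho$, as we check in two cases.

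- If $|\delta_1|\ge\rho/(2w)$, the suitable values of $\theta$ lie in an interval of length at most $\eta w/\rho$.
- Otherwise $|\delta_2|=\rho/w$, and so $|\delta_2+\theta\delta_1|>\rho/(2w)$. The event is then impossible unless $\eta w/\rho>1$.

Applying (1) to dyadic ranges of distances gives $\sum_{v'\in S\setminus\{v\}}1/\rho(v,v')=O(\ln w)$. Since $\eta w=\Theta(1)$, we get
$$\mathbf E[Y^2]\le\sum_{v\in S}\frac{\eta}{16}\Big(1+\sum_{v'\in S\setminus\{v\}}\frac{\eta w}{\rho(v,v')}\Big)=O(\ln w)\,\mathbf E[Y].$$
For nonempty $S$, the lemma follows from $\Pr[Y>0]\ge\mathbf E[Y]^2/\mathbf E[Y^2]$. $\Box$

### 5.4 Existence of a Good Plan

A claim *encloses* a team if every border cell met by the team is a dock of the claim.

**Lemma 7.** *Let $\beta>0$ and $\beta'=\beta+162w$. If $|\mathcal F|\ge50T\beta'$, there is a plan with $T$ claims, each enclosing at least $\beta$ teams of $\mathcal F$.*

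*Proof:* The vertices of the inner cells form a square subgrid $G^\circ$. Let $O$ be its outer cycle. Let $\pi$ map each vertex of the window to $G^\circ$ by moving each coordinate to the nearest admissible value.

Fix a spanning tree of each team. The edges of these trees inside $G^\circ$ form a forest, which we extend to a spanning tree $Z$ of $G^\circ$. Each team chooses one of its vertices $v$ and places a token on $\pi(v)$. By (1), a vertex receives at most $16w$ tokens.

*Cutting the tree.* Root $Z$ at a leaf. Repeatedly cut off a minimal rooted subtree that has at least $\beta'$ tokens. Each vertex has at most three children, so each such part has fewer than $3\beta'+16w<4\beta'$ tokens. At most one part with fewer than $\beta'$ tokens is left over. There are thus at least $(50T-1)/4$ parts.

Contracting the parts gives a tree. So at least half of the parts have at most two edges of $Z$ leaving them. From these, discard the leftover part and the parts containing a corner of $G^\circ$. At least $(50T-1)/8-5\ge T$ parts remain.

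*Forming claims.* Let $U$ be a remaining part. Deleting an edge of $Z$ splits $G^\circ$ into two connected sets, and by (P) at most two edges of $O$ cross this split. Hence at most four edges of $O$ leave $U$. So $U\cap O$ consists of at most two arcs, each within one side of $G^\circ$.

The set $\pi^{-1}(U)$ consists of $U$ and, for each arc, the rectangle of vertices between the arc and the side of the window. The border cells meeting such a rectangle form a run. Drop the first five and last five cells of the run. What remains, if anything, is a segment. These segments form the claim of $U$.

Runs of different arcs share at most an end cell, so all segments are disjoint. The parts are disjoint and connected in $G^\circ$, so by (P) the claims do not interleave.

*Counting enclosed teams.* Consider a team whose token is in $U$ and which is not enclosed. If it lies within $\pi^{-1}(U)$, it meets a dropped cell. Otherwise its spanning tree has an edge leaving $\pi^{-1}(U)$. Such an edge cannot have exactly one end in $G^\circ$, because then both ends would have the same image under $\pi$. Two cases remain.

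- Both ends are in $G^\circ$. Then it is one of the at most two edges of $Z$ leaving $U$.
- Neither end is in $G^\circ$. Then $\pi$ maps it to an edge of $O$ leaving $U$. Its end in $\pi^{-1}(U)$ lies in the first or last cell of a run, and this cell was dropped.

At most $20$ cells were dropped for $U$, and each meets at most $8w$ teams. So the claim encloses at least $\beta'-160w-2\ge\beta$ teams. $\Box$

### 5.5 Algorithm Design and Performance Analysis

For the given window, task and target $T$, the procedure is as follows.

*Step 1:* Draw $\Phi$. Call a skill *delivered* if, for every strand, some holder $v$ of the skill has $\Phi(v)$ within $\eta/4$ of that strand.

*Step 2:* Call a claim *adequate* if every undelivered skill of the task has a holder $v$ in a dock of the claim with $\Phi(v)=v$. Find a plan with $T$ adequate claims, or return nothing if there is none.

*Step 3:* Apply Lemmas 4 and 5 to the plan. From each $D_i$, output a component that covers the task.

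The component in Step 3 exists by Lemma 5, since $\Gamma_i$ contains a strand and the segments of an adequate claim.

Step 2 takes polynomial time. If every skill of the task is delivered, use $T$ empty claims. Otherwise, number the border cells clockwise from a corner. Let $F(i,j)$ be the largest number of adequate claims in a plan within cells $i,\dots,j$, with $F(i,j)=0$ for $i>j$. For $i\le j$, considering the claim that uses cell $i$ shows that $F(i,j)$ is the maximum of:

- $F(i+1,j)$;
- $1+F(i'+2,j)$, over adequate claims with one segment $[i,i']$, where $i'\le j$;
- $1+F(i'+2,j'-2)+F(j''+2,j)$, over adequate claims with segments $[i,i']$ and $[j',j'']$, where $i'+2\le j'\le j''\le j$.

Let $\Lambda=\ln(3mn)$.

**Lemma 8.** *There is an absolute constant $C_0$ with the following property. If the window contains at least $C_0T^2\Lambda^2$ disjoint long teams for the task, then the procedure outputs $T$ disjoint teams with probability at least $1/2$.*

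*Proof:* Let $\mathcal F$ be these teams, and set $\beta=C_1w\Lambda^2$ for a large constant $C_1$. Choose $C_0$ large in terms of $C_1$. Since $\ell\ge|\mathcal F|/4$, we have $g\ge100$. Since $w=O(T)$, Lemma 7 applies. Fix the plan it provides, which does not depend on $\Phi$. We show that all its claims are adequate with probability at least $1/2$.

For each skill $s$ of the task, choose in every team of $\mathcal F$ one holder of $s$, called its *representative*. Divide the cells into $41^2$ classes by their indices modulo $41$. Distinct cells of one class have disjoint sets of near cells.

*Case 1: at least $\beta/2$ representatives of $s$ lie in inner cells.* The inner cells of some class contain at least $\beta/(2\cdot41^2)$ of them. Fix a strand. For each inner cell $B$ of this class, consider the event that $B$ is active and $\Phi_B$ sends a representative in $B$ to within $\eta/4$ of the strand.

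These events are independent, and each cell is active with probability at least $2^{-41^2}$. By Lemma 6, the probability that none occurs is at most $\exp(-c_1\beta/(w\ln w))\le\exp(-c_1C_1\Lambda)$, for an absolute constant $c_1>0$. Unless this failure occurs for some strand, $s$ is delivered.

*Case 2: fewer than $\beta/2$ representatives of $s$ lie in inner cells.* Fix a claim. It encloses at least $\beta$ teams, so its docks contain at least $\beta/2$ representatives. By (1), at least $\beta/(16w)$ of its docks contain a holder of $s$. Some class contains at least a $41^{-2}$ fraction of these docks.

Independently, each dock of that class has no marked cell near it with probability at least $2^{-41^2}$. In that event, $\Phi$ fixes the dock pointwise. So the claim lacks a fixed holder of $s$ with probability at most $\exp(-c_2C_1\Lambda)$, for an absolute constant $c_2>0$.

There are at most $2Tn\le mn$ failure events in total. For large $C_1$, their union has probability at most $1/2$. $\Box$

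**Putting It All Together.** Let the network be the $L\times L$ grid, with coordinates starting at $0$. For each power of two $d<2L$, put $\ell=\min\{2d,L\}$. The windows of *scale* $d$ are the $\ell\times\ell$ subgrids whose first row and first column both belong to $\{\min\{jd,L-\ell\}:j=0,1,\dots\}$. Ranking these starting positions and taking ranks modulo $3$ splits the windows into nine families of pairwise disjoint windows.

In each window, run the procedure for every task and every $T\le\ell$. Also try the whole window as a single team for each task. Keep the most profitable result in that window. For each scale and each of its nine families, combine the results of the windows. Return the best grouping found.

**Theorem 2.** *On square grids with $k$ tasks and arbitrary nonnegative profits, this randomized polynomial-time algorithm returns a grouping of connected teams with expected profit at least*
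$$OPT\big/\,O\big(\min\{\sqrt m,\ \sqrt k\,m^{1/4}\log(mn)\}\big).$$

*Proof:* The *extent* of a team is the larger of the number of rows and the number of columns it meets. Fix an optimal grouping. A team with extent in $(d/2,d]$ lies in some window of scale $d$ and is long there. Assign it to one such window.

Consider a window $Q$ of scale $d$. Let $K_t$ be the number of its assigned teams that perform task $t$, so $\sum_tK_t\le4\ell\le8d$. Let $V_Q$ be the expected profit kept in $Q$. If $K_t\ge1$, the whole window is a team for $t$, and so $\lambda_t\le V_Q$.

We also have $\lambda_t\sqrt{K_t}=O(\Lambda)V_Q$. For $K_t<C_0\Lambda^2$ this follows from the previous bound. Otherwise, apply Lemma 8 with $T=\lfloor\sqrt{K_t/(C_0\Lambda^2)}\rfloor$.

By the Cauchy–Schwarz inequality, $\sum_t\sqrt{K_t}\le\sqrt{8kd}$. Hence
$$\sum_t\lambda_tK_t\le V_Q\cdot\min\{8d,\ O(\Lambda\sqrt{kd})\}.$$
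At each scale, $\sum_QV_Q$ is at most nine times the expected profit of the algorithm. Finally, sum over scales, using $\sum_d d=O(L)$, $\sum_d\sqrt d=O(\sqrt L)$ and $L=\sqrt m$. $\Box$

## 6. Extension to a Small Number of Skills

Tang et al. observe that applications usually have far fewer skills than individuals. On planar networks, the idea of ports gives strong hardness in this regime too.

In the node-disjoint paths problem, we must connect as many given pairs of distinct vertices as possible by vertex-disjoint paths. Chuzhoy et al. (2018, Theorem 1.1) prove that, for every $\epsilon>0$, it has no $2^{O(\log^{1-\epsilon}N)}$-approximation on $N$-vertex grids, unless $\mathrm{NP}\subseteq\mathrm{RTIME}(N^{\operatorname{polylog}N})$.

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{RTIME}(N^{\operatorname{polylog}N})$ and fix $\epsilon>0$. Connected TeamGrouping has no polynomial-time $2^{O(\log^{1-\epsilon}m)}$-approximation, even on planar networks with one task and $n=O(\log m)$ skills. In particular, no ratio polynomial in $n$ is achievable.*

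*Proof:* Take a grid instance with $q$ pairs and optimum $\nu$. At each endpoint of a pair, attach by one edge a binary tree with a leaf for each pair using that endpoint. Move the terminals to these leaves. This gives an equivalent planar instance $G_0$ of maximum degree at most $5$, whose $2q$ terminals are distinct leaves.

*Network.* Replace each nonterminal vertex by a *cylinder*: $q$ concentric cycles of length $5q$, joined by $5q$ radial paths. Give each incident edge its own block of $q$ consecutive vertices of the outer cycle, in the order of the embedding. Any two blocks are linked inside the cylinder by $q$ nested disjoint paths, one along each cycle.

Replace each terminal by a *port* of $q$ independent vertices. Replace each edge by $q$ noncrossing edges that match the corresponding blocks or ports. The network is planar. It remains planar if, for each port, we add an auxiliary vertex adjacent to all vertices of that port.

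*Skills.* Choose an even $n=O(\log(2q))$ with $\binom n{n/2}\ge2q$. Assign to each demand pair a different unordered partition of the $n$ skills into two halves. The vertices of its first port hold one half, and those of its second port hold the other. Nobody else holds a skill. The single task requires all skills and has profit $1$.

Each routed pair gives $q$ disjoint teams, so $OPT\ge q\nu$.

Conversely, take a grouping with $V$ teams. Every team meets at least two ports. If it meets exactly two, they belong to one demand pair. Suppose that $s$ teams meet three or more ports. Contracting these teams and using the auxiliary vertices gives a simple bipartite planar graph with $s+2q$ vertices and at least $3s$ edges. Hence $3s\le2(s+2q)$, that is, $s\le4q$.

Every team meeting a cylinder must leave it, and so uses its outer cycle. Thus each cylinder meets at most $5q$ teams. Apply Lemma 1 to the teams with exactly two ports, using the cylinders as markers. We find at least $(V-4q)/(95q)$ teams, no two of which share a cylinder. They share no port either, since each port is attached to a single cylinder. Their projections to $G_0$ are disjoint connected sets, each containing a demand pair.

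One pair can always be routed, so we can route at least
$$\max\Big\{1,\frac{V-4q}{95q}\Big\}\ge\frac{V}{99q}$$
pairs in polynomial time. The reduction therefore loses a factor of at most $99$. Since $m$ is polynomial in $N$ and $n=O(\log m)$, the theorem follows. $\Box$

## 7. Conclusion

We have shown that requiring teams to be connected raises the hardness of single-task team grouping from logarithmic to polynomial. On square grids with at most $m^\kappa$ tasks and polynomially many skills, the optimal exponent is $\min\{1/4+\kappa/2,\,1/2\}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The exponent of Tang et al. can thus be improved on grids exactly when $\kappa<1/2$.

Our lower bounds apply to general networks, but our algorithm is specific to grids. For one task on planar or general networks, the optimal exponent lies between $1/4$ and $1/2$, and we leave its value open.
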